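\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Time to Fairness of Combinatorial Multi-Armed Bandits in Large Interference Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fair combinatorial multi-armed bandit, every arm must receive a minimum average reward, and the mean rewards are unknown. When these requirements are feasible with slack $\delta$, existing algorithms bring the cumulative fairness violation to zero after a number of rounds that is polynomial in the number $N$ of arms. We determine how early this zero-violation point can be in a large wireless network. For conflict graphs of maximum degree $\Delta$ and requirements bounded away from zero, its minimax order is
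\[
\delta^{-2}\min\{\log N,\ \delta^{-1}\log\Delta\}.
\]
Thus every bounded-degree network, including an expander, can be made fair in a time that does not depend on its size. The optimal such time is cubic in $1/\delta$, although quadratic time suffices for each fixed network. For networks of polynomial growth the order is $\delta^{-2}\log(1/\delta)$. All upper bounds come from one algorithm, whose zero-violation point depends on the network only through the number of arms within $O(1/\delta)$ hops of an arm. For fixed $\delta$, it also has constant reward regularity and $O(\sqrt T)$ regret per arm. The lower bounds hold for all algorithms. They use a conflict graph that amplifies a change of order $\delta$ in the mean rewards and carries it over order $1/\delta$ hops.
\end{abstract}

\begin{IEEEkeywords}
Combinatorial Multi-Armed Bandit, Fairness, Interference Graph, Lower Bound.
\end{IEEEkeywords}

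\section{Introduction}

Wireless scheduling with unknown channel statistics is commonly modeled as a combinatorial multi-armed bandit (CMAB). Each link is an arm, a set of non-interfering links transmits in each round, and a successful transmission is a reward. Applications such as interactive video and remote sensing also need a minimum throughput on every link. A guarantee in the limit is of little use to a short session, so it matters how soon these requirements are met.

Wu and Li \cite{wu} measure this by the \emph{zero-violation point}, the round after which the expected cumulative reward of every arm stays above its requirement. Their Regular and Fair Learning (RFL) algorithm controls this point together with the regret and the time between rewards. Suppose that the requirements are feasible with slack $\delta$, and treat the two weights of RFL and the smallest requirement as constants. Their bound on the zero-violation point \cite[Proposition 1]{wu} is then of order $N^{3.5}\delta^{-2}\log(N/\delta)$ for $N$ arms.

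A link usually interferes with only a few others, so it is natural to ask whether its waiting time must grow with $N$ at all. There is a reason to think that it must. After a bounded number of rounds, a large network contains many badly estimated links, and the estimated demands may be infeasible. The learner must then give some links less than they appear to need, without knowing which estimates are wrong. The violated capacity constraints can involve links that are arbitrarily far apart. Moreover, an expander cannot be cut into small independent pieces without sacrificing a constant fraction of its links.

In this paper, we show that the dependence on $N$ can nevertheless be removed, and that removing it costs exactly one more factor of $1/\delta$. Our contributions are as follows.

$\bullet$ We give an algorithm whose zero-violation point is $O(\delta^{-2}\log V)$ for requirements bounded away from zero, where $V$ is the largest number of arms within $O(1/\delta)$ hops of an arm (cf. Proposition \ref{prop:upper}). It also guarantees reward regularity and square-root regret (cf. Proposition \ref{prop:regret}). The main tool is a lemma that assembles one feasible schedule from many schedules that each fail on a sparse set (cf. Lemma \ref{lem:global}).

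$\bullet$ We construct conflict graphs on which every algorithm needs this many rounds, even if it observes all rewards and ignores regret and regularity (cf. Proposition \ref{prop:lower}).

$\bullet$ We deduce the optimal order of the zero-violation point for arbitrary networks, for networks of given degree, and for networks of polynomial growth (cf. Proposition \ref{prop:rates} and Table \ref{table:rates}). For bounded degree and unrestricted size it is $\Theta(\delta^{-3})$.

$\bullet$ We show that RFL needs $\Omega(N)$ rounds on a star under every choice of its parameters, whereas $O(\log N)$ rounds suffice (cf. Proposition \ref{prop:rfl}).

\emph{Note on Notation}: Vectors are bold and sets are calligraphic. Inequalities and division between vectors act on each coordinate. The vector $\mb y_{\mc U}$ agrees with $\mb y$ on $\mc U$ and is zero elsewhere. We write $(x)^+=\max\{x,0\}$, and $\log$ is the natural logarithm.

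\section{Related Work}

\subsection{Bandits with Fairness Constraints}
Li, Liu and Ji \cite{li} combined virtual queues with upper confidence bounds to obtain long-term fairness. For linear bandits with $K$ constraints whose costs are observed before acting, Liu et al. \cite{liu} proved zero violation after $\widetilde O(K^4/\delta^2+K^3/\delta^4)$ rounds, and asked whether the dependence on $K$ and $\delta$ is sharp. Our model is that of \cite{wu}. It has also been studied with low-complexity scheduling \cite{wuji}, again with a zero-violation bound polynomial in $N$, and with head-of-line ages in place of queue lengths \cite{steiger}.

A logarithmic dependence on the number of constraints is what one expects from a union bound or from multiplicative weights \cite{ahk}, and we do not regard that upper bound as the new part of our work. To our knowledge, neither a bound independent of $N$ for all bounded-degree networks nor a lower bound of order $\delta^{-3}$ was known. Neely's converse on convergence time \cite{neely} concerns utility maximization with two users.

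\subsection{Graph Decomposition and Sparse Errors}
Deleting one of several distance layers of a graph is Baker's technique \cite{baker}. Jung and Shah \cite{jung} used graph partitions for low-delay scheduling in networks of polynomial growth. To handle graphs with no such partition, we group estimation errors into clusters on increasing scales. This idea comes from fault-tolerant computation \cite{gacs,bravyi}, and our counting of error patterns follows the percolation arguments for sparse codes \cite{kovalev}. Lemma \ref{lem:global} passes from a property of all vertex subsets to a guarantee for each vertex, as does a theorem of Elek \cite{elek}, but its hypothesis and proof are different. Our lower bound uses the conflict graph of partial assignments \cite{fglss} and the second-moment method for mixtures \cite{ingster}. Apart from standard probabilistic facts, everything that we use is proved below.

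\section{System Model}

There are $N$ arms and a known collection $\mc S\subseteq\{0,1\}^N$ of sets of arms that can be pulled together. We assume that $\mc S$ is closed under taking subsets.\footnote{Otherwise our algorithm can pull a superset of the set it selects and ignore the extra observations.} In round $t=0,1,\ldots$, the learner pulls $\mb S(t)\in\mc S$, and each pulled arm $n$ receives and reveals a reward $X_n(t)$. The rewards are Bernoulli with unknown means $\mu_n\in(0,1]$, and are independent across rounds and across arms. Let $\mc P$ be the convex hull of $\mc S$. Note that $\mb 0\le\mb x'\le\mb x\in\mc P$ implies $\mb x'\in\mc P$.

Arm $n$ requires an average reward of $\lambda_n>0$. As in \cite{wu}, the requirements are feasible with a slack $\delta\in(0,1)$. With $\nu_n\triangleq\lambda_n+\delta$, this means that $\bs\mu$ belongs to
\[
\mc M_\delta\triangleq\{\bs\mu\in(0,1]^N:\ \bs\nu/\bs\mu\in\mc P\}.
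\]
The set $\mc M_\delta$ is compact, and $\nu_n\le\mu_n\le1$ on it. The learner knows $\bs\lambda$ and $\delta$. We write $\lambda_{\min}$ and $\mu_{\min}$ for the smallest requirement and the smallest mean.

We use the three performance measures of \cite{wu}. The \emph{cumulative fairness violation} is
\[
\mathrm{Vio}(t)\triangleq\sum_{n=1}^N\Big(\lambda_nt-\sum_{\tau=0}^{t-1}\bE[S_n(\tau)X_n(\tau)]\Big)^+ .
\]
A number $t_0$ is a \emph{zero-violation point} of an algorithm if $\mathrm{Vio}(t)=0$ for all $t\ge t_0$ and all $\bs\mu\in\mc M_\delta$. If $\bs\mu$ were known, a stationary randomized schedule would have no violation in any round, so $t_0$ measures only the cost of learning. \emph{Reward regularity} is measured by the time since the last reward $Z_n(t)$. Here $Z_n(0)=0$, and $Z_n(t+1)$ equals $1$ if $S_n(t)X_n(t)=1$ and $Z_n(t)+1$ otherwise. The \emph{regret} is
\[
\mathrm{Reg}(T)\triangleq\sum_{t=0}^{T-1}\bs\mu\cdot(\mb x^*-\bE[\mb S(t)]),\qquad
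\mb x^*\in\argmax\{\bs\mu\cdot\mb x:\ \mb x\in\mc P,\ \mb x\ge\bs\nu/\bs\mu\}.
\]

A graph $G$ on the arms is an \emph{interference graph} for $\mc S$ if the union of any two disjoint members of $\mc S$ with no edge between them is again in $\mc S$. The complete graph is an interference graph for every $\mc S$. The main example is a \emph{conflict graph}, for which $\mc S$ consists of the independent sets of $G$. Distances and diameters are always measured in $G$. We let
\[
V(r)\triangleq\max_n|\{v:\ \dist(n,v)\le r\}|.
\]

\section{Algorithm Design and Analysis}

Arm $n$ meets its requirement with room to spare if it is pulled with probability $\nu_n/\mu_n$. We replace $\mu_n$ by a sample mean plus a bonus. A larger bonus makes the estimated demands easier to schedule, but it gives the arm less service. After $m$ samples, a bonus of order $\sqrt{\log N/m}$ would cover all estimation errors. We let each arm use a smaller bonus, which leaves some errors uncovered as long as they are sparse as seen from that arm. Set
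\[
r\triangleq\lceil8/\delta\rceil,\qquad R\triangleq90r,\qquad \Lambda\triangleq1+\log(4V(R)).
\]

\begin{definition}
A \emph{chain of length $k\ge1$ from $n$} is a sequence of arms $v_1,\ldots,v_k$, with repetitions allowed, such that $\dist(v_{i-1},v_i)\le R$ for all $i$, where $v_0=n$. A set $\mc B$ of arms is \emph{sparse at $n$} if, for every $k$, every chain of length $k$ from $n$ contains fewer than $k/2$ distinct members of $\mc B$.
\end{definition}

The empty set is sparse at every arm. Taking $k=1$ shows that a set sparse at $n$ has no member within distance $R$ of $n$.

In round $t$, let $m_t\triangleq\lfloor\lambda_{\min}t/2\rfloor+1$. Let $\wh\mu_n(t)$ be the average of the outcomes of the first $m_t$ pulls of arm $n$, where pulls that have not yet occurred are counted as $1$. Define the bonus, the optimistic mean and the estimated demand by
\begin{align}
u_n(t)&\triangleq\min_{\bs\mu'\in\mc M_\delta}\ \min_{\mc B\text{ sparse at }n}\ \max_{v\notin\mc B}\ (\mu'_v-\wh\mu_v(t))^+,\label{eq:bonus}\\
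w_n(t)&\triangleq\min\{\wh\mu_n(t)+u_n(t),1\},\qquad y_n(t)\triangleq\nu_n/w_n(t).\label{eq:demand}
\end{align}
Since $n\notin\mc B$ in \eqref{eq:bonus}, we have $w_n(t)\ge\nu_n$, and hence $\nu_n\le y_n(t)\le1$.

\begin{algorithm}
\caption{Locally Optimistic Fair Learning (LOFL) Algorithm}
In round $t$, compute $\mb y(t)$ from \eqref{eq:bonus} and \eqref{eq:demand}, and choose
\[
\mb x(t)\in\argmax\{\wh{\bs\mu}(t)\cdot\mb x:\ \mb x\in\mc P,\ \mb x\ge(1-\delta/2)\mb y(t)\}.
\]
Using fresh randomness, pull a random set $\mb S(t)\in\mc S$ with mean $\mb x(t)$.
\end{algorithm}

The main difficulty is to show that this linear program is feasible. Different arms use different vectors $\bs\mu'$ in \eqref{eq:bonus}, and the corresponding schedules may have nothing in common. We first record two ways to combine schedules.

\begin{lemma}\label{lem:glue}
(i) If the supports of several vectors in $\mc P$ are pairwise at distance at least $2$, then their sum is in $\mc P$.

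(ii) Let $\mb x,\mb x'\in\mc P$, let $\mc K$ be a set of arms, and let $\ell\ge1$ be an integer. There is $\mb x''\in\mc P$ that equals $\mb x'$ on $\mc K$, equals $\mb x$ at distance more than $\ell$ from $\mc K$, and satisfies $x''_v\ge(1-1/\ell)\min\{x_v,x'_v\}$ for every $v$.
\end{lemma}
\begin{IEEEproof}
For (i), draw a member of $\mc S$ with each of the given means and take the union. For (ii), independently draw $\mb S,\mb S'\in\mc S$ with means $\mb x,\mb x'$, and a uniform $I\in\{1,\ldots,\ell\}$. Keep the arms of $\mb S'$ at distance less than $I$ from $\mc K$ and the arms of $\mb S$ at distance more than $I$. These two sets are disjoint and not adjacent, so their union is in $\mc S$. Let $\mb x''$ be its mean. The claims follow because each arm is at distance exactly $I$ with probability at most $1/\ell$.
\end{IEEEproof}

\begin{lemma}\label{lem:global}
Let $\mb y\ge\mb0$. Suppose that for every nonempty set $\mc U$ of arms there are an arm $n\in\mc U$ and a set $\mc B$, sparse at $n$, with $\mb y_{\mc U\setminus\mc B}\in\mc P$. Then $(1-2/r)\mb y\in\mc P$.
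\end{lemma}

\emph{Proof:} We use induction on the diameter of $\mc U$. The exceptional set $\mc B$ is repaired one scale at a time with Lemma \ref{lem:glue}, using schedules supplied by the induction hypothesis. Scale $j$ costs a factor $1-2^{-j}/r$, so the total loss does not depend on the number of scales. The complete proof is in Appendix \ref{app:global}.

The vector $\mb y(t)$ satisfies this hypothesis on every sample path. Given $\mc U$, take $n\in\mc U$ with the smallest bonus, and let $\bs\mu'$ and $\mc B$ attain \eqref{eq:bonus} for this $n$. For $v\in\mc U\setminus\mc B$ we have $\mu'_v\le\wh\mu_v(t)+u_n(t)\le\wh\mu_v(t)+u_v(t)$, so $\mu'_v\le w_v(t)$. Hence $\mb y(t)_{\mc U\setminus\mc B}\le\bs\nu/\bs\mu'\in\mc P$. Since $2/r\le\delta/4$, Lemma \ref{lem:global} gives
\begin{equation}\label{eq:feasible}
(1-\delta/4)\mb y(t)\in\mc P .
\end{equation}
Thus LOFL is well defined. Moreover, in every round,
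\begin{equation}\label{eq:floor}
x_n(t)\ge(1-\delta/2)\nu_n\ge\lambda_n+\delta/2 .
\end{equation}

\begin{proposition}\label{prop:upper}
[Zero Cumulative Fairness Violation] For every $\mc S$ and every interference graph for it, LOFL has the zero-violation point
\[
t_0\triangleq\frac{100\,\Lambda}{\lambda_{\min}\delta^2}
=\frac{100\big(1+\log\big(4V(90\lceil8/\delta\rceil)\big)\big)}{\lambda_{\min}\delta^2}.
\]
\end{proposition}

\emph{Proof:} The true mean vector is a candidate in \eqref{eq:bonus}. Counting chains then gives $\bE[u_n(t)]\le\sqrt{\Lambda/m_t}$. The resulting loss of service is repaid by the margin $\delta/2$ in each round. The complete proof is in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:regret}
[Reward Regularity and Cumulative Regret] Under LOFL, for every $\bs\mu\in\mc M_\delta$ and all $n$, $t$ and $T$,
\[
\bE[Z_n(t)]\le\frac1{(\lambda_n+\delta/2)\mu_n},\qquad
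\frac{\mathrm{Reg}(T)}{N}\le2\sqrt{\frac{T}{\lambda_{\min}}}+\frac{t_0}{\mu_{\min}} .
\]
\end{proposition}

\emph{Proof:} The first bound follows from \eqref{eq:floor}. For the second, we change $\mb x^*$ near the badly estimated arms so that it becomes feasible for the linear program of LOFL. The complete proof is in Appendix \ref{app:regret}.

\begin{remark}
If $G$ has maximum degree $\Delta\ge2$, then $V(R)\le\min\{N,\Delta^{R+1}\}$. The zero-violation point, the regularity of each arm and the regret per arm are then all bounded independently of $N$. The fairness guarantee holds for every single arm, which is much stronger than a guarantee for most arms.
\end{remark}

\section{Lower Bounds and Optimality}

Proposition \ref{prop:upper} charges an arm for all other arms within order $1/\delta$ hops. We now show that arms at this distance can indeed delay fairness.

\begin{proposition}\label{prop:lower}
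[Lower Bound for All Algorithms] There is an absolute constant $C_1$ with the following property. Let $0<\delta\le10^{-5}$. Take any rooted tree with $M$ leaves, height between $1$ and $10^{-4}/\delta$, $L$ vertices, and at most $\kappa$ children per vertex. Then there is a conflict graph with at most $C_1L\log(1/\delta)$ arms and maximum degree at most $C_1\kappa$ such that, with all $\lambda_n=1/20$, every algorithm satisfies
\[
\max_{\bs\mu\in\mc M_\delta}\mathrm{Vio}(t)>0
\qquad\text{whenever}\qquad
1\le t<\frac{\log(1+M/1600)}{(4000\,\delta)^2}.
\]
This remains true if the rewards of all arms are revealed after each round.
\end{proposition}

\emph{Proof:} We join two copies of the tree at their roots. At one unknown leaf, the means of two arms are lowered by an amount of order $\delta$. A subnetwork at that leaf doubles the effect repeatedly, until it forces a change of constant size in every fair schedule. The slack absorbs only $O(\delta)$ of this change per hop, so the change reaches the root. There the algorithm must favor the copy that contains the leaf, and finding that copy takes order $\delta^{-2}\log M$ rounds. The construction and complete proof are in Appendix \ref{app:lower}.

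\begin{remark}
The doubling step is what produces the third power of $1/\delta$. Without it, this construction would need a change of order $\delta h$ in the means to survive $h$ hops, and such a change is much easier to detect.
\end{remark}

For a class of networks, let $t^*$ be the smallest zero-violation point that an algorithm can achieve, in the worst case over networks in the class and over requirements with $\lambda_{\min}\ge1/20$ and $\mc M_\delta\neq\emptyset$. The algorithm may depend on the network, on $\bs\lambda$ and on $\delta$.

\begin{proposition}\label{prop:rates}
[Optimal Zero-Violation Point] There are absolute constants $\delta_0,\Delta_0,A_0>0$ such that the following holds for $\delta\le\delta_0$.
\begin{itemize}
\item[(i)] For conflict graphs with at most $N$ arms and maximum degree at most $\Delta$, where $N\ge\log^2(1/\delta)$ and $\Delta\ge\Delta_0$,
\[
t^*=\Theta\Big(\frac1{\delta^2}\min\Big\{\log N,\ \frac{\log\Delta}{\delta}\Big\}\Big)
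\]
with absolute implied constants.
\item[(ii)] Fix $A\ge A_0$ and $d\ge2$. For conflict graphs of any size with $V(\ell)\le A\ell^d$ for all $\ell\ge1$, we have $t^*=\Theta(\delta^{-2}\log(1/\delta))$, with implied constants that depend only on $A$ and $d$.
\end{itemize}
LOFL attains both orders.
\end{proposition}

\emph{Proof:} The upper bounds follow from Proposition \ref{prop:upper}. For the lower bounds we apply Proposition \ref{prop:lower} to a complete tree and to a comb. The parameters are chosen in Appendix \ref{app:rates}.

Table \ref{table:rates} lists the main cases. In its first row, the upper bound uses the complete interference graph and the lower bound takes $\Delta=N$. Its second row follows by letting $N$ grow.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|c|}
\hline
Class of networks & Optimal zero-violation point\\\hline
Any $\mc S$ on at most $N$ arms & $\Theta(\delta^{-2}\log N)$\\\hline
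Maximum degree $\Delta$, any size & $\Theta(\delta^{-3}\log\Delta)$\\\hline
Polynomial growth, any size & $\Theta(\delta^{-2}\log(1/\delta))$\\\hline
\end{tabular}
\caption{Optimal orders under the conditions of Proposition \ref{prop:rates}.}
\label{table:rates}
\end{table}

Lastly, a sharper analysis of RFL cannot reach the bound of Proposition \ref{prop:upper}. RFL pulls a set that maximizes the total of the weights $Q_n(t)+\alpha Z_n(t)+\beta U_n(t)$, where $\alpha,\beta\ge0$. The virtual queues start at zero and satisfy $Q_n(t+1)=(Q_n(t)+\lambda_n+\epsilon-S_n(t)X_n(t))^+$ with $\epsilon>0$. If arm $n$ has been pulled $H_n(t)$ times before round $t$, then $U_n(t)$ is its sample mean plus $\sqrt{3\log t/(2H_n(t))}$, truncated at $1$. For an arm that has not been pulled, $U_n(t)=1$.

\begin{proposition}\label{prop:rfl}
[Lower Bound for RFL] Let the conflict graph be a star with $N\ge200$ arms, and let $\mu_n=1/2$, $\lambda_n=1/20$ and $\delta=1/10$. For all $\alpha,\beta,\epsilon$, RFL has $\mathrm{Vio}(\lfloor(N-1)/5\rfloor)>0$.
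\end{proposition}
\begin{IEEEproof}
The instance is in $\mc M_\delta$ because $\nu_n/\mu_n=0.3$. Let $t_1=\lfloor(N-1)/5\rfloor$ and $2\le t<t_1$. The weight of the center is at most $(1/20+\epsilon)t+\alpha t+\beta$. By Hoeffding's inequality, at least $(N-1)/4>t$ leaves have $X_n(t-1)=0$, except with probability $e^{-(N-1)/8}$. Each of these has $Q_n(t)\ge1/20+\epsilon$. Every leaf also has $Z_n(t)\ge1$ and $U_n(t)\ge t^{-1/2}$. The leaves together then strictly outweigh the center, so it is not pulled. Its expected reward in the first $t_1$ rounds is at most $(2+t_1e^{-(N-1)/8})/2\le3/2<t_1/20$.
\end{IEEEproof}

\section{Conclusion and Future Work}

We determined the optimal order of the zero-violation point in large interference networks. In the worst case it is governed by the number of arms within order $1/\delta$ hops. This gives the order $\delta^{-3}$ for bounded-degree networks of unrestricted size, together with constant regularity and square-root regret per arm.

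Our results concern the number of rounds. LOFL is centralized, we do not claim that it runs in polynomial time, and we have not optimized constants. The cubic order appears only when $N$ is exponential in $1/\delta$. It remains open whether the same guarantee is possible with one maximum-weight computation per round, as in RFL. Our upper bound also uses independence across arms, and it would be useful to know how much correlation between channels it can tolerate.

\appendices

\section{Proof of Lemma \ref{lem:global}}\label{app:global}

For $j\ge0$, let
\[
r_j\triangleq2^jr,\qquad D_j\triangleq12\cdot4^jr,\qquad
\theta_j\triangleq\prod_{i=0}^{j-1}(1-1/r_i)\ge1-2/r .
\]
Given a set $\mc B$, define $\mc B=\mc B_0\supseteq\mc B_1\supseteq\cdots$ as follows. Link two arms of $\mc B_j$ if their distance is at most $3r_j$, and call the resulting connected classes \emph{$j$-clusters}. A $j$-cluster is \emph{large} if its diameter exceeds $D_j$, and \emph{small} otherwise. Let $\mc B_{j+1}$ be the union of the large $j$-clusters.

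\emph{Step 1: clusters have short spanning trees.} A spanning tree of a set $\mc K$ means a tree with vertex set $\mc K$, in which the length of an edge is the distance between its ends. We claim that every $j$-cluster $\mc K$ has a spanning tree of total length at most $a_j|\mc K|$, where
\[
a_j\triangleq3r\prod_{i=1}^j(1+2^{-i})\le9r .
\]
For $j=0$, use $|\mc K|-1$ links of length at most $3r$. For $j\ge1$, the cluster $\mc K$ is a disjoint union of large $(j-1)$-clusters $\mc K_1,\ldots,\mc K_q$. The length of a spanning tree is at least the diameter, so induction gives $a_{j-1}|\mc K_i|>D_{j-1}$. Therefore $q<a_{j-1}|\mc K|/D_{j-1}$. Joining the $q$ trees by $q-1$ links of length at most $3r_j$ gives total length at most
\[
a_{j-1}|\mc K|(1+3r_j/D_{j-1})=a_j|\mc K| .
\]

\emph{Step 2: large clusters are far away.} If $\mc B$ is sparse at $n$, then
\begin{equation}\label{eq:far}
\dist(n,\mc B_j)>2D_j\qquad\text{for all }j\ge0 .
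\end{equation}
For $j=0$, the distance exceeds $R\ge2D_0$. Let $j\ge1$, and let $\mc K$ be a large $(j-1)$-cluster at finite distance $g$ from $n$. By Step 1, $9r|\mc K|>D_{j-1}$.

Go from $n$ to the nearest arm of $\mc K$, and then visit the other arms of $\mc K$ in depth-first order of its spanning tree. This route has $|\mc K|$ legs, of total length at most $g+18r|\mc K|$. A leg of length $\ell$ can be divided along a shortest path into at most $1+\ell/R$ steps of length at most $R$. We obtain a chain from $n$ that contains $\mc K$ and has length at most $|\mc K|+(g+18r|\mc K|)/R$. By sparsity, this length exceeds $2|\mc K|$. Hence
\[
g>(R-18r)|\mc K|=72r|\mc K|>8D_{j-1}=2D_j .
\]

\emph{Step 3: repair.} We prove by strong induction on $k\ge0$ that
\begin{equation}\label{eq:outer}
\theta_k\mb y_{\mc U}\in\mc P\quad\text{for every set $\mc U$ of diameter at most }2D_k .
\end{equation}
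Let such a nonempty $\mc U$ be given, and take $n\in\mc U$ and $\mc B$ from the hypothesis of the lemma. We show for $j=0,\ldots,k$ that
\begin{equation}\label{eq:inner}
\theta_j\mb y_{\mc U\setminus\mc B_j}\in\mc P .
\end{equation}
For $j=0$, this is the hypothesis. Suppose that it holds for some $j<k$. Let $\mc K=\mc B_j\setminus\mc B_{j+1}$ be the union of the small $j$-clusters, and let $\mc W$ be the set of arms within distance $r_j$ of $\mc K$.

The $r_j$-neighborhood of each small $j$-cluster has diameter at most $D_j+2r_j\le2D_j$. Two such neighborhoods are at distance more than $3r_j-2r_j\ge1$. Apply \eqref{eq:outer}, with $j$ in place of $k$, to the intersection of $\mc U$ with each neighborhood. Lemma \ref{lem:glue}(i) then gives $\mb x'\triangleq\theta_j\mb y_{\mc U\cap\mc W}\in\mc P$.

Now apply Lemma \ref{lem:glue}(ii) to $\mb x=\theta_j\mb y_{\mc U\setminus\mc B_j}$, $\mb x'$, $\mc K$ and $\ell=r_j$. For $v\in\mc U\setminus\mc B_{j+1}$ there are three cases.
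\begin{itemize}
\item If $v\in\mc K$, then $x''_v=x'_v=\theta_jy_v$.
\item If $v\in\mc W\setminus\mc K$, then $x_v=x'_v=\theta_jy_v$, so $x''_v\ge\theta_{j+1}y_v$.
\item If $v\notin\mc W$, then $x''_v=x_v=\theta_jy_v$.
\end{itemize}
This proves \eqref{eq:inner} for $j+1$. By \eqref{eq:far}, $\mc U\cap\mc B_k=\emptyset$, so \eqref{eq:inner} for $j=k$ is \eqref{eq:outer}.

Finally, apply \eqref{eq:outer} with $k$ large to each connected component of $G$, and add the results by Lemma \ref{lem:glue}(i). This gives $(1-2/r)\mb y\in\mc P$.

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Since the rewards are independent, we may generate an infinite i.i.d. sequence for each arm in advance and reveal one entry at each pull. Let $\ol\mu_v(t)$ be the average of the first $m_t$ entries for arm $v$, whether or not they have been revealed. These averages are independent across arms and have means $\mu_v$. We always have $\wh\mu_v(t)\ge\ol\mu_v(t)$, with equality if arm $v$ has been pulled at least $m_t$ times.

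By \eqref{eq:floor}, the number of pulls of an arm before round $t$ stochastically dominates a binomial variable with parameters $t$ and $\lambda_{\min}$. The Chernoff bound gives
\begin{equation}\label{eq:missing}
\Pr\{\wh\mu_v(t)\ne\ol\mu_v(t)\}\le e^{-\lambda_{\min}t/8}.
\end{equation}
Since $m_0=1$ and $m_\tau\ge\lambda_{\min}\tau/2$, we also have, for $t\ge1$,
\begin{equation}\label{eq:sums}
\sum_{\tau=0}^{t-1}\frac1{\sqrt{m_\tau}}\le1+2\sqrt{\frac{2t}{\lambda_{\min}}}\le4\sqrt{\frac t{\lambda_{\min}}},
\qquad
\sum_{\tau=0}^\infty e^{-\lambda_{\min}\tau/8}\le\frac9{\lambda_{\min}} .
\end{equation}

Next, we bound the bonus. Fix $z>0$ and let $\mc B=\{v:\mu_v-\ol\mu_v(t)>z\}$. By Hoeffding's inequality, each arm belongs to $\mc B$ with probability at most $e^{-2m_tz^2}$, independently of the others. If $\mc B$ is sparse at $n$, then the candidates $\bs\mu$ and $\mc B$ in \eqref{eq:bonus} show that $u_n(t)\le z$.

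There are at most $V(R)^k$ chains of length $k$ from $n$. The arms of a chain have at most $2^k$ subsets, and a subset of size at least $k/2$ lies in $\mc B$ with probability at most $e^{-km_tz^2}$. Therefore
\[
\Pr\{u_n(t)>z\}\le\min\Big\{1,\sum_{k\ge1}\big(2V(R)e^{-m_tz^2}\big)^k\Big\}
\le\min\{1,4V(R)e^{-m_tz^2}\}.
\]
Integrating with respect to $z^2$ gives $\bE[u_n(t)^2]\le\Lambda/m_t$. Together with \eqref{eq:missing}, this yields
\[
\bE[w_n(t)]\le\mu_n+e_t,\qquad e_t\triangleq\sqrt{\Lambda/m_t}+e^{-\lambda_{\min}t/8}.
\]
Hence
\[
\bE[S_n(t)X_n(t)]=\mu_n\bE[x_n(t)]
\stackrel{(a)}{\ge}\Big(1-\frac\delta2\Big)\frac{\nu_n\mu_n}{\mu_n+e_t}
\stackrel{(b)}{\ge}\Big(1-\frac\delta2\Big)\nu_n-e_t
\ge\lambda_n+\frac\delta2-e_t,
\]
where $(a)$ is Jensen's inequality for $1/w_n(t)$, and $(b)$ uses $\nu_n\le\mu_n$. For $t\ge t_0$, \eqref{eq:sums} gives
\[
\sum_{\tau=0}^{t-1}e_\tau\le4\sqrt{\frac{\Lambda t}{\lambda_{\min}}}+\frac9{\lambda_{\min}}\le0.4\,\delta t+0.09\,\delta t<\frac{\delta t}2 .
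\]
Every arm therefore has expected cumulative reward at least $\lambda_nt$.

\section{Proof of Proposition \ref{prop:regret}}\label{app:regret}

By \eqref{eq:floor}, given any history, arm $n$ receives a reward with probability at least $p_n=(\lambda_n+\delta/2)\mu_n$. The event $Z_n(t)>k$ requires that the last $k$ rounds gave it no reward, so it has probability at most $(1-p_n)^k$. Summing over $k\ge0$ gives the regularity bound.

For the regret, fix a round $t$, omit the round index, and use the notation of Appendix \ref{app:upper}. Let $\mc K=\{v:\ol\mu_v<(1-\delta/4)\mu_v\}$, and let $\mc W$ be the set of arms within distance $r$ of $\mc K$. By \eqref{eq:feasible}, $\mb x'\triangleq(1-\delta/4)\mb y\in\mc P$. For $v\notin\mc K$ we have $w_v\ge\ol\mu_v\ge(1-\delta/4)\mu_v$, so $x^*_v\ge\nu_v/\mu_v\ge x'_v$.

Lemma \ref{lem:glue}(ii), applied to $\mb x^*$, $\mb x'$, $\mc K$ and $\ell=r$, gives $\mb x''\in\mc P$ that equals $\mb x^*$ outside $\mc W$ and satisfies
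\[
\mb x''\ge(1-1/r)\mb x'\ge(1-\delta/2)\mb y .
\]
So $\mb x''$ is feasible for the linear program of LOFL, and $\wh{\bs\mu}\cdot\mb x''\le\wh{\bs\mu}\cdot\mb x(t)$. All coordinates lie in $[0,1]$, and therefore
\[
\bs\mu\cdot(\mb x^*-\mb x(t))\le|\mc W|+\sum_{v=1}^N|\wh\mu_v-\mu_v| .
\]
By the Chernoff bound, $\Pr\{v\in\mc K\}\le e^{-\delta^2\mu_vm_t/32}\le e^{-at}$, where $a\triangleq\delta^2\mu_{\min}\lambda_{\min}/64$. Thus $\bE|\mc W|\le N\min\{1,V(r)e^{-at}\}$, and the sum of this bound over $t\ge0$ is at most $N(1+\Lambda/a)$. By \eqref{eq:missing}, $\bE|\wh\mu_v-\mu_v|\le1/(2\sqrt{m_t})+e^{-\lambda_{\min}t/8}$. Using \eqref{eq:sums}, we obtain
\[
\frac{\mathrm{Reg}(T)}N\le2\sqrt{\frac T{\lambda_{\min}}}+\frac9{\lambda_{\min}}+1+\frac{64\Lambda}{\delta^2\mu_{\min}\lambda_{\min}}
\le2\sqrt{\frac T{\lambda_{\min}}}+\frac{t_0}{\mu_{\min}} .
\]

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

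Let $\nu=1/20+\delta$, $\gamma=\delta/\nu\le20\delta$ and $s=1/10$. Since $100\gamma\le s$, there is an integer $k\ge0$ with
\[
\eta\triangleq2^{-k}s\in[100\gamma,200\gamma),
\]
and $k=O(\log(1/\delta))$. We describe an instance by \emph{demands} $d_n\ge1/8$, and set $\mu_n=\nu/d_n<1$. The instance belongs to $\mc M_\delta$ exactly when $\mb d\in\mc P$.

\subsection{The Network}
We use auxiliary variables $a,b,\ldots$, each of which takes a sign $\sigma_a\in\{+1,-1\}$. Every arm prescribes the signs of two or three variables. Two arms conflict if they prescribe opposite signs for some variable. A set of arms is therefore independent exactly when some assignment of all signs satisfies every arm in it.

Arms are added two at a time, by the following three kinds of \emph{tests}. The last column is the indicator that an assignment satisfies one of the two arms.
\begin{center}
\renewcommand\arraystretch{1.3}
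\begin{tabular}{|l|c|c|c|}
\hline
Test & Prescribed signs & Demand of each arm & Indicator\\\hline
$\mathsf{Equal}(a,b)$ & $(+,+)$ and $(-,-)$ & $1/4$ & $(1+\sigma_a\sigma_b)/2$\\\hline
$\mathsf{Add}(a,b,c)$ & $(+,-,+)$ and $(-,+,-)$ & $1/8$ & $(1-\sigma_a\sigma_b-\sigma_b\sigma_c+\sigma_a\sigma_c)/4$\\\hline
$\mathsf{Cap}(a,b)$ & $(+,-)$ and $(-,+)$ & $(1-s)/4$ & $(1-\sigma_a\sigma_b)/2$\\\hline
\end{tabular}
\end{center}
Let $\mathsf{Move}(a,b,c)$ stand for the two tests $\mathsf{Equal}(b,c)$ and $\mathsf{Add}(a,b,c)$. A \emph{register} is an ordered pair of variables. Registers are connected in two ways.
\begin{itemize}
\item A \emph{wire} from $(a,b)$ to $(a',b')$ consists of $\mathsf{Move}(a,b,b')$ and $\mathsf{Move}(b',a,a')$.
\item A \emph{doubler} from $(a,b)$ to $(a',b')$ has two new variables $c,e$. It consists of $\mathsf{Move}(a,b,c)$, $\mathsf{Move}(a,c,e)$, $\mathsf{Add}(b,a,e)$, and a wire from $(b,e)$ to $(a',b')$.
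\end{itemize}

Take a left and a right copy of the given tree, and put a register at each vertex. The two roots have registers $(p,q)$ and $(p',q)$, which share the variable $q$. All other registers use new variables. Put a wire from every non-root vertex to its parent, and add the tests $\mathsf{Add}(p,q,p')$ and $\mathsf{Cap}(p,p')$. For each leaf, add a series of $k$ doublers, through new registers, that ends at the register of the leaf. On the first register $(a,b)$ of this series, add the \emph{input test} $\mathsf{Equal}(a,b)$.

The network has $O(L\log(1/\delta))$ arms. Each variable occurs in $O(\kappa)$ arms and each arm has at most three variables, so the maximum degree is $O(\kappa)$.

The \emph{reference instance} has the demands in the table. For each of the $2M$ leaves $i$, \emph{instance $i$} differs from it only in the two arms of the input test of leaf $i$, whose demands are raised to $(1+\eta)/4$.

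\subsection{Feasibility of the Instances}
By symmetry, let $i$ be a left leaf. We assign a value $\xi_{ab}\in[0,s]$ to every unordered pair of distinct variables. Follow the route from the input test of $i$ to the left root.
\begin{itemize}
\item The $k+1$ registers in the series of doublers get the values $\eta,2\eta,\ldots,2^k\eta=s$. All later registers on the route get the value $s$.
\item In each doubler on the route, set $\xi_{ac}=\xi_{ae}=\xi_{ab}$ and $\xi_{be}=2\xi_{ab}$.
\item In each wire on the route, from $(a,b)$ to $(a',b')$, set $\xi_{ab'}=\xi_{ab}$. This includes the wires inside doublers.
\item Set $\xi_{pp'}=s$. All remaining pairs get the value $0$.
\end{itemize}
Every test $\mathsf{Add}(a,b,c)$ now satisfies $\xi_{ac}\ge\xi_{ab}+\xi_{bc}$. Indeed, equality holds on the route and in $\mathsf{Add}(p,q,p')$, and the right side is zero in all other tests.

Each variable belongs to at most four pairs of nonzero value. Greedy edge coloring thus splits these pairs into seven matchings. Choose one matching uniformly at random, and tie each of its pairs $\{a,b\}$ with probability $7\xi_{ab}\le1$. Give each tied pair one common uniform sign, and give each remaining variable its own uniform sign, all independently. Then $\bE[\sigma_a\sigma_b]=\xi_{ab}$ for all pairs.

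Pull all arms that this assignment satisfies. Its distribution is unchanged when all signs are reversed, so the two arms of a test are pulled with the same probability. This probability is
\[
\frac{1+\xi_{ab}}4\ \text{ for }\mathsf{Equal}(a,b),\qquad
\frac{1-\xi_{ab}-\xi_{bc}+\xi_{ac}}8\ \text{ for }\mathsf{Add}(a,b,c),\qquad
\frac{1-s}4\ \text{ for }\mathsf{Cap}(p,p').
\]
Each is at least the demand in instance $i$, including at its input test, where $\xi_{ab}=\eta$. Hence every instance $i$ belongs to $\mc M_\delta$.

\subsection{Consequences of Zero Violation}
Fix an algorithm and $t\ge1$, and suppose that $\mathrm{Vio}(t)=0$ in all $2M$ instances. For each independent set, fix an assignment that satisfies it, and let $\bs\sigma(\tau)$ be the assignment for $\mb S(\tau)$. In instance $i$, define
\[
\rho_{ab}\triangleq\frac1t\sum_{\tau=0}^{t-1}\bE[\sigma_a(\tau)\sigma_b(\tau)].
\]
Zero violation means that arm $n$ is pulled in an expected fraction at least $\lambda_n/\mu_n=(1-\gamma)d_n$ of the first $t$ rounds. Adding this over the two arms of a test, and using the indicators in the table, gives
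\begin{align}
\mathsf{Equal}(a,b):&\quad\rho_{ab}\ge-\gamma,\nonumber\\
\mathsf{Add}(a,b,c):&\quad\rho_{ac}\ge\rho_{ab}+\rho_{bc}-\gamma,\label{eq:tests}\\
\mathsf{Cap}(p,p'):&\quad\rho_{pp'}\le s+\gamma.\nonumber
\end{align}
At the input test of leaf $i$, we get $\rho_{ab}\ge(1-\gamma)(1+\eta)-1\ge\eta-2\gamma$.

By \eqref{eq:tests}, $\mathsf{Move}(a,b,c)$ forces $\rho_{ac}\ge\rho_{ab}-2\gamma$. A wire therefore forces $\rho_{a'b'}\ge\rho_{ab}-4\gamma$. In a doubler we have $\rho_{ae}\ge\rho_{ab}-4\gamma$, then $\rho_{be}\ge2\rho_{ab}-5\gamma$, and finally
\[
\rho_{a'b'}-9\gamma\ge2(\rho_{ab}-9\gamma).
\]
After $k$ doublers, the value of $\rho$ at the register of leaf $i$ is at least $2^k(\eta-11\gamma)\ge0.89s$. There are at most $10^{-4}/\delta$ wires between this leaf and its root. Together they lose at most $4\gamma\cdot10^{-4}/\delta\le0.1s$.

If $i$ is a left leaf, we obtain $\rho_{pq}\ge0.79s$. The two tests at the roots then give
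\[
\rho_{p'q}\le\rho_{pp'}-\rho_{pq}+\gamma\le0.21s+2\gamma\le0.23s .
\]
Consider the statistic
\[
F\triangleq\frac1t\sum_{\tau=0}^{t-1}\big(\sigma_p(\tau)-\sigma_{p'}(\tau)\big)\sigma_q(\tau)\in[-2,2].
\]
We have shown that $\bE[F]\ge s/2$ in every left instance. By symmetry, $\bE[F]\le-s/2$ in every right instance.

\subsection{Distinguishing the Two Copies}
Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the full reward array $(X_n(\tau))_{n\le N,\,\tau<t}$ in the reference instance and in instance $i$. Let $\mathbb P_{\rm left}$ and $\mathbb P_{\rm right}$ be the uniform mixtures of the $\mathbb P_i$ over the left and right leaves. The statistic $F$ is a function of this array and of the independent randomness of the algorithm, even if all rewards are revealed. Its range has length $4$, so the total variation distance satisfies
\begin{equation}\label{eq:tv}
s\le4\,\mathrm{TV}(\mathbb P_{\rm left},\mathbb P_{\rm right}).
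\end{equation}

Instance $i$ changes two means from $\mu_0=4\nu\le1/4$ to $\mu_0/(1+\eta)$. For one reward, the $\chi^2$ divergence is at most $\mu_0\eta^2/(1-\mu_0)\le\eta^2/3$. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_i/d\mathbb P_0$ thus has mean $1$ and second moment at most $(1+\eta^2/3)^{2t}\le e^{t\eta^2}$. The ratios of different leaves involve different arms and are independent. Consequently each of the two mixtures has $\chi^2$ divergence at most $(e^{t\eta^2}-1)/M$ from $\mathbb P_0$.

Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality in \eqref{eq:tv}, we get
\[
\frac1{10}\le4\sqrt{\frac{e^{t\eta^2}-1}{M}},\qquad\text{that is,}\qquad t\ge\frac{\log(1+M/1600)}{\eta^2}.
\]
Since $\eta<200\gamma\le4000\,\delta$, the proposition follows.

\section{Proof of Proposition \ref{prop:rates}}\label{app:rates}

In (i) we have $V(R)\le\min\{N,\Delta^{R+1}\}$, and in (ii) we have $V(R)\le AR^d$. Since $R=O(1/\delta)$, Proposition \ref{prop:upper} gives both upper bounds. For the lower bounds, note that $\log(1+M/1600)=\Omega(\log M)$ for $M\ge2$.

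\emph{Part (i).} Use the complete $\kappa$-ary tree of height $h$, where
\[
\kappa=\big\lfloor\min\{\Delta/C_1,N^{1/4}\}\big\rfloor,\qquad
h=\min\big\{\lfloor10^{-4}/\delta\rfloor,\ \lfloor\log_\kappa N^{1/4}\rfloor\big\}.
\]
If $\Delta_0$ is large and $\delta_0$ is small, then $N\ge\log^2(1/\delta)$ is large, and so $\kappa\ge2$ and $h\ge1$. The tree has $M=\kappa^h\le N^{1/4}$ leaves and at most $2M$ vertices. The network of Proposition \ref{prop:lower} has degree at most $\Delta$, and at most $2C_1N^{1/4}\log(1/\delta)\le2C_1N^{3/4}\le N$ arms.

If the second term defines $h$, then $\log M\ge\frac18\log N$. Otherwise,
\[
\log M=\Omega(\delta^{-1}\log\kappa)=\Omega\big(\delta^{-1}\min\{\log\Delta,\log N\}\big).
\]
In both cases $\log M=\Omega(\min\{\log N,\delta^{-1}\log\Delta\})$, as required.

\emph{Part (ii).} Let $M=\lfloor10^{-4}/\delta\rfloor$. Use a path of $M$ vertices that starts at the root, with one leaf attached to each vertex. This tree has height $M$ and $M$ leaves, so Proposition \ref{prop:lower} gives the lower bound $\Omega(\delta^{-2}\log(1/\delta))$.

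It remains to check the growth of this network. Form a graph on the registers of the two trees and of the series of doublers. Its edges are the tree wires, the doublers, and one edge between the roots. This graph is a comb, and hence a subgraph of the grid $\mathbb Z^2$. Assign the arms of each tree wire or doubler to its starting register, the arms of each input test to its register, and the arms of the two root tests to the left root. Every register receives $O(1)$ arms. Conflicting arms share a variable, so their registers are within distance $3$ in the comb. Therefore $V(\ell)\le A_0\ell^2$ for all $\ell\ge1$ and an absolute constant $A_0$.

\end{document}
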